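\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Breg}{\mathcal{B}_{A^*}}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Square-Root Many Samples Suffice for the MLE and MAP\\ of a Self-Concordant Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

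\begin{abstract}
How many samples do the maximum likelihood estimate (MLE) and the conjugate maximum a posteriori (MAP) of a $d$-dimensional exponential family need to reach the rate $d/n$ in Kullback-Leibler divergence?
General analyses rely on a quadratic approximation of the likelihood and require $n\gtrsim d$.
We prove that $\sqrt d$ samples suffice, up to logarithmic factors, for every self-concordant family, and more generally whenever the standardized sufficient statistic is sub-exponential.
The exponent $1/2$ is optimal.
This follows from a risk bound for all minimal regular families, in which the required sample size is a sub-Gaussian variance proxy of the statistic and the dimension enters this requirement only through logarithms.
The proof rests on a Gaussian approximation of the sample mean that holds in all norms at once. For every distribution, we determine up to logarithmic factors the sample size at which this approximation becomes valid.
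\end{abstract}

\section{INTRODUCTION}

\paragraph{Problem}
Fit a $d$-dimensional exponential family to $n$ samples from one of its members $p_{\theta^*}$.
For large $n$, the MLE and the MAP incur a Kullback-Leibler (KL) loss of about $d/2n$.
\citet{lepriol} observed that no general counterpart of this fact was available for finite $n$.
They asked for a bound that covers a wide class of families, displays the effect of the prior, and remains valid with fewer samples than parameters.
The last requirement is the hardest one, and it leads to the question
\begin{equation}
\boxed{\ \textit{How large must $n$ be for }\ \KL(p_{\theta^*}\|p_{\hat\theta_n})\ \textit{ to be of order $d/n$?}\ }
\tag{$\star$}\label{question}
\end{equation}

\paragraph{Local analyses}
The usual method confines the estimator to a region where the log-likelihood is almost quadratic \citep{portnoy,kakade,spokoiny,ostrovskii}.
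Self-concordance, or a moment condition on the sufficient statistic, provides such a region with constant radius in the Fisher metric.
The estimation error has size $\sqrt{d/n}$ in that metric, so the method needs $n\gtrsim d$.
For instance, \citet[\S5.3]{lepriol} arrive at $n\ge 25d$.
On the optimization side, \citet{hendrikx} analyzes the MAP of a Gaussian with unknown mean and variance through stochastic mirror descent, but does not give a sample size for general families.

\paragraph{Beyond the quadratic regime}
One example suggests that far fewer samples could do.
The covariance of a $k$-variate Gaussian has $d\approx k^2/2$ parameters, and an explicit Wishart computation gives the rate $d/n$ once $n\gtrsim k$ \citep[App.~A.3]{lepriol}.
The error then has Fisher norm about $d^{1/4}$, well outside the region where self-concordance controls the curvature.
We show that this behavior is shared by all self-concordant families, and that the Gaussian is essentially the worst of them.

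\paragraph{Contributions}
\begin{itemize}
\itemsep0em
\item For every minimal regular family, we bound the loss of the MLE in probability and the risk of the MAP in expectation. The bounds hold once $n$ exceeds a \emph{trimmed variance proxy} of the sufficient statistic, up to logarithms (\S\ref{sec:main}).
\item For self-concordant families this proxy is at most of order $\sqrt d$, up to a logarithm. This answers~\eqref{question} with the optimal power of $d$. We also find the optimal power for each polynomial growth of moments (\S\ref{sec:examples}).
\item We prove that the same proxy is necessary and sufficient, up to logarithms, for a strong form of the central limit theorem (\S\ref{sec:gaussian}).
\end{itemize}
The power of the logarithm produced by our proof is in the hundreds. Our results settle the dependence on the dimension, and are not meant as numerical guarantees.

\paragraph{Notation}
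We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $\MI$ for mutual information.
$G$ is a standard Gaussian vector.
A vector is \emph{isotropic} if it has mean $0$ and covariance $\Id$.
The letters $C,c$ denote positive universal constants that may change from line to line.

\section{TECHNICAL BACKGROUND}

We consider densities $p_\theta(x)=\exp(\lin{\theta,T(x)}-A(\theta))$ with $T(x)\in\R^d$.
The family is minimal, and regular in the sense that $\Theta=\{A<\infty\}$ is open.
Then $\theta\mapsto\mu=\nabla A(\theta)$ maps $\Theta$ bijectively onto the interior $\mathcal M$ of the convex support of $T$.
If $\Breg$ is the Bregman divergence of the conjugate $A^*$, then $\KL(p_{\theta^*}\|p_\theta)=\Breg(\mu^*;\mu)$.

\medskip\noindent{\bf Estimators.}
Let $T_1,\dots,T_n$ be the statistics of i.i.d.\ draws from $p_{\theta^*}$.
For a conjugate prior with weight $n_0>0$ and center $\mu_0=\nabla A(\theta_0)$, the two estimators have mean parameters
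\[
\hat\mu_n^{\rm MLE}=\frac1n\sum_{i}T_i,\qquad
\hat\mu_n^{\rm MAP}=\frac{n_0\mu_0+\sum_iT_i}{n_0+n}.
\]
The MAP always exists. The MLE exists when $\hat\mu_n^{\rm MLE}\in\mathcal M$.

\medskip\noindent{\bf The Standardized Statistic} is the isotropic vector $Z=\F^{1/2}(T-\mu^*)$, where $\F=\Cov_{\theta^*}(T)^{-1}$.
We put $\|x\|_\F=|\F^{1/2}x|$ and $S_n=n^{-1/2}\sum_{i\le n}Z_i$.
The function $\Lambda(u)=\log\E e^{\lin{u,Z}}$ and its conjugate are the two KL divergences in these coordinates:
\begin{equation}\label{eq:lambda}
\Lambda(u)=\KL(p_{\theta^*}\|p_{\theta^*+\F^{1/2}u}),\qquad
\Lambda^*(z)=\Breg(\mu^*+\F^{-1/2}z;\mu^*).
\end{equation}

\medskip\noindent{\bf Sub-Gaussian Vectors.}
A vector $V$ is \emph{$L$-sub-Gaussian} if $\E e^{\lin{u,V}}\le e^{L^2|u|^2/2}$ for all $u$.
It is then centered, with $\Cov(V)\preceq L^2\Id$.
The property is preserved by linear contractions and conditional expectations.
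For a sum of such vectors the constants $L$ add up, and under independence their squares do.

\medskip\noindent{\bf The Trimmed Variance Proxy} of an isotropic vector $Z$ at level $\delta\in(0,1/4]$ is
\[
v_\delta=\inf\bigl\{L^2:\ \|Z-V\|_2\le\delta\ \text{ for some $L$-sub-Gaussian } V\bigr\}.
\]
By conditioning, $V$ can be taken to be a function of $Z$.
Truncation shows that $v_\delta$ is finite, and comparing variances shows that $v_\delta\ge(1-\delta)^2$.

\section{MAIN RESULT}\label{sec:main}

Two quantities describe the prior. The first is a bias term,
\[
b_n=\Breg\Bigl(\mu^*+\frac{4n_0}{n+n_0}(\mu_0-\mu^*)\,;\,\mu^*\Bigr).
\]
The second is any number $D_0\ge1$ such that $\Breg\bigl(\mu_0+(\mu_0-\mu^*)/D_0;\mu^*\bigr)\le D_0$.
Such a number exists because $\mu_0$ is interior to $\mathcal M$. It only serves to set the level $\delta$.

\begin{theorem}[MLE and MAP Bounds]\label{thm:main}
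There is a universal constant $C$ such that the following holds for every minimal regular exponential family and every $\theta^*\in\Theta$.
Let $0<\delta\le1/C$ and
\begin{equation}\label{eq:size}
n\ \ge\ C\,v_\delta\,\log^C(dn/\delta).
\end{equation}
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, the MLE exists and
\[
\KL\bigl(p_{\theta^*}\|p_{\hat\theta_n^{\rm MLE}}\bigr)\le\frac{3d+C\log(1/\delta)}{n}.
\]
\item[(ii)] If in addition $n\ge3n_0$ and $\delta\le\bigl(\min(1,n_0)/(dnD_0)\bigr)^4$, then
\[
\E\,\KL\bigl(p_{\theta^*}\|p_{\hat\theta_n^{\rm MAP}}\bigr)\le\frac{Cd}{n}+b_n .
\]
\end{enumerate}
Both bounds also hold for the sum of the KL divergences in the two directions.
\end{theorem}

The proof is in App.~\ref{app:main}.
The term $d/n$ carries no logarithm and no constant depending on the family.
Apart from the prior, the only assumption is~\eqref{eq:size}, which concerns the law of $T$ at the true parameter.
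Part (i) has no analogue in expectation at this level of generality, since the MLE of a categorical variable has infinite risk for all $n$.

\paragraph{Role of the prior.}
By convexity, $b_n\le\frac{4n_0}{n+n_0}\KL(p_{\theta_0}\|p_{\theta^*})$ whenever $n\ge3n_0$.
For larger $n$ the bias decays like $n^{-2}$, as Corollary~\ref{cor:sqrt} makes precise.

\paragraph{Optimization.}
\citet{lepriol} identify the MAP with stochastic mirror descent on the negative log-likelihood, with potential $A$ and step-sizes $1/(n_0+n)$.
For these objectives, part (ii) bounds the function value of the last iterate, and it applies to barriers such as $-\log\det$.

\section{ILLUSTRATING EXAMPLES}\label{sec:examples}

We now estimate $v_\delta$. Table~\ref{tab:sizes} collects the results, and App.~\ref{app:examples} contains the proofs.
For $K\ge1$ and $q\ge1/2$, consider the moment condition
\begin{equation}\label{eq:moments}
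\|\lin{u,Z}\|_p\le Kp^q\qquad\text{for all } |u|=1,\ p\ge2 .
\end{equation}

\begin{proposition}\label{prop:moments}
Condition~\eqref{eq:moments} implies $v_\delta\le C_q\,K^2\,d^{\,1-\frac1{2q}}\log^{2q-1}(Kd/\delta)$, where $C_q$ depends only on $q$.
\end{proposition}

\begin{table}[t]
\centering
\caption{Sample sizes that guarantee the rate $d/n$, up to logarithmic factors and for bounded constants $K,M,q$. Each row is optimal over its class, up to such factors (\S\ref{sec:tight}).}
\label{tab:sizes}
\medskip
\begin{tabular}{lc}
\toprule
Assumption & Sample size\\
\midrule
$Z$ sub-Gaussian ($q=1/2$) & $1$\\
$A$ self-concordant, or $Z$ sub-exponential ($q=1$) & $\sqrt d$\\
Moments of $Z$ grow like $p^q$ & $d^{\,1-1/(2q)}$\\
Categorical with smallest probability $\pi_{\min}$ & $1/\pi_{\min}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Self-Concordant Families}

Say that the family is $M$-self-concordant, with $M\ge1$, if $|g'''|\le2M(g'')^{3/2}$ for every restriction $g$ of $A$ to a line.
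It is equivalent to ask this of $A^*$ \citep{nesterov}.

\begin{corollary}[Square-Root Sample Size]\label{cor:sqrt}
Suppose that~\eqref{eq:moments} holds with $q=1$. This is the case, with $K\le CM$ and at every $\theta^*$, in an $M$-self-concordant family.
Then Theorem~\ref{thm:main} holds with~\eqref{eq:size} replaced by
\[
n\ \ge\ CK^2\sqrt d\,\log^C(dn/\delta).
\]
If moreover $n\ge CK^3n_0\|\mu_0-\mu^*\|_\F$, then part (ii) gives
\begin{equation}\label{eq:quadratic}
\E\,\KL\bigl(p_{\theta^*}\|p_{\hat\theta_n^{\rm MAP}}\bigr)\le C\,\frac{nd+n_0^2\|\mu_0-\mu^*\|_\F^2}{(n+n_0)^2}.
\end{equation}
\end{corollary}

With $C=1/2$, the right-hand side of~\eqref{eq:quadratic} is the exact risk for a Gaussian with known covariance.
That formula therefore remains an upper bound, up to a universal factor, for all self-concordant families and with $n\ll d$.
The class includes Gaussians with unknown mean and covariance, gamma laws with known shape, and exponential tilts of the uniform law on a convex body \citep{bubeck}.
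It is closed under products and under affine constraints on $\theta$.

\subsection{Other Tails}

If $Z$ is sub-Gaussian with a bounded constant, a polylogarithmic number of samples suffices.
Suppose instead that $T$ consists of polynomials of degree at most $D$, and that the data are Gaussian or uniform on a hypercube.
Then hypercontractivity \citep{odonnell} gives~\eqref{eq:moments} with $K=1$ and $q=D/2$, and the sample size is $d^{1-1/D}$.
Finally, a categorical variable has $|Z|^2\le1/\pi_{\min}$, so that $v_\delta\le1/\pi_{\min}$ by Hoeffding's lemma.

\subsection{Tightness}\label{sec:tight}

With $n\le1/(2\pi_{\min})$ samples, the rarest category is missed with probability at least $1/2$, and the MLE does not exist.
The powers of $d$ in Table~\ref{tab:sizes} cannot be lowered either.

\begin{proposition}[Lower Bounds]\label{prop:lower}
\emph{(a)} The family of centered Gaussians on $\R^k$ is $\sqrt2$-self-concordant, with $d=k(k+1)/2$.
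Its MLE does not exist when $n<\sqrt d$.
For $k\ge2$ and $n=\lfloor k/2\rfloor$, the MAP with $n_0=1$ and $\mu_0=\mu^*$ has loss at least $cd$.

\emph{(b)} For every $q>1/2$ there is $K$ such that, for all large $d$, some $d$-dimensional family satisfies~\eqref{eq:moments} and has no MLE with probability at least $1/2$ when $n=\lfloor c\,d^{1-1/(2q)}/\log d\rfloor$.
\end{proposition}

\section{A GAUSSIAN APPROXIMATION PROBLEM}\label{sec:gaussian}

\subsection{From the Loss to a Supremum}

Let $\U_s=\{\Lambda\le s\}$ be the set of parameters with loss at most $s$, and let $h_s(z)=\sup_{u\in\U_s}\lin{u,z}$.
By convexity alone, the MLE has loss less than $s$ as soon as $h_s(S_n/\sqrt n)<s$.
Local analyses enclose $\U_s$ in a Euclidean ball of radius $O(\sqrt s)$.
This is impossible for $s=d/n\gg1$, because $\Lambda$ may grow only linearly in some directions.
We show that such directions are too few to affect the supremum.
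Since the shape of $\U_s$ is unknown, we need to compare $S_n$ with a Gaussian over arbitrary sets.

\subsection{A Central Limit Theorem for All Norms}

\begin{theorem}[Gaussian Approximation]\label{thm:clt}
Let $Z$ be any isotropic vector in $\R^d$, and let $\beta\in(0,1]$, $\delta\in(0,1/4]$.
If $n\ge v_\delta\bigl(C\log(dn/\delta)/\beta\bigr)^C$, then on an extension of the probability space
\begin{equation}\label{eq:clt}
S_n=G+V+\Delta,\qquad V\text{ is $\beta$-sub-Gaussian},\qquad\|\Delta\|_2\le7\delta .
\end{equation}
Conversely, such a decomposition with $\|\Delta\|_2\le\delta$ implies $n\ge v_\delta/4$.
\end{theorem}

The three terms in~\eqref{eq:clt} need not be independent.
By the sub-Gaussian comparison theorem \citep{talagrand87}, the expected values of any norm at $S_n$ and at $G$ agree up to a factor $1+O(\beta+\delta)$.
For comparison, the Wasserstein bounds for bounded vectors of \citet{zhai} and \citet{eldan} give a small relative error only when $n\gg d$.
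Better bounds are available under log-concavity \citep{eldan,fang}, which we do not assume.

We use Theorem~\ref{thm:clt} in both directions.
First, $\U_s$ is defined by exponential moments of $Z$, so its correlation with a sample mean obeys a Chernoff-type bound.
Transferring this bound to $G$, we find that the Gaussian width of $\U_s$ is at most about $\sqrt{2ds}$, as it is in the quadratic case.
Second, we transfer this width back to $S_n$.

\subsection{Sums of Sub-Gaussian Vectors}

The optimal dependence on $v_\delta$ comes from the following inequality, which is the main new step.

\begin{theorem}[Covariance Governs the Sum]\label{thm:sums}
Let $R_1,\dots,R_N$ be i.i.d.\ $L$-sub-Gaussian vectors in $\R^d$ with $\Cov(R_1)\preceq\sigma^2\Id$, and let $\varepsilon\in(0,1/4]$.
There is a function $V$ of $R_1,\dots,R_N$ such that $\|\sum_jR_j-V\|_2\le\varepsilon L$ and $V$ is sub-Gaussian with constant
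\[
C\log^6(dN/\varepsilon)\,\bigl(L+\sigma\sqrt N\bigr).
\]
\end{theorem}

The obvious constant is $L\sqrt N$.
If $|R_j|\le L$, the improvement follows from symmetrization and matrix concentration \citep{rudelson}.
For isotropic vectors, however, that hypothesis forces $L^2\ge d$ and returns us to $n\gtrsim d$.

We prove Theorem~\ref{thm:sums} by duality in App.~\ref{app:sums}.
Each summand is coupled to a Gaussian through a channel that reveals little information.
After each use, the Gaussian can be restored by a short transport and used again.
A single Gaussian vector thus becomes correlated with all $N$ independent summands.

Two ingredients are borrowed.
We linearize functions with the device behind Pisier's logarithmic bound on the $K$-convexity constant \citep[Ch.~2]{pisier}.
We also chain along a Gaussian channel, as in recent information-theoretic treatments of the majorizing measure theorem \citep{liu,zadik,infosub}.

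\section{CONCLUSION}

The rate $d/n$ does not require the estimator to lie where the likelihood is quadratic.
In self-concordant families it sets in at $\sqrt d$ samples, up to logarithms, and no smaller power of $d$ is possible.
In general, a trimmed variance proxy of the statistic is a sufficient sample size.
We have not determined the right power of the logarithm, nor the best constant in front of $d/n$.
We also do not claim that $v_\delta$ is necessary for estimation in each individual family, although it is necessary for the approximation~\eqref{eq:clt}.

\begin{thebibliography}{99}
\small\itemsep0em
\bibitem[arXiv:2612.31552(2026)]{infosub} \emph{Information, estimation and the sub-Gaussian comparison theorem} (2026). arXiv:2612.31552.
\bibitem[Bubeck and Eldan(2015)]{bubeck} Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}.
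\bibitem[Donoho and Tanner(2005)]{donoho} Donoho, D. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. \emph{PNAS}, 102.
\bibitem[Duncan(1970)]{duncan} Duncan, T. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19.
\bibitem[Eldan et~al.(2020)]{eldan} Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48.
\bibitem[Fang and Koike(2022)]{fang} Fang, X. and Koike, Y. (2022). Sharp high-dimensional central limit theorems for log-concave distributions. arXiv:2207.14536.
\bibitem[Hendrikx(2024)]{hendrikx} Hendrikx, H. (2024). Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213.
\bibitem[Kakade et~al.(2010)]{kakade} Kakade, S., Shamir, O., Sridharan, K., and Tewari, A. (2010). Learning exponential families in high-dimensions: strong convexity and sparsity. \emph{AISTATS}.
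\bibitem[Le~Priol et~al.(2021)]{lepriol} Le~Priol, R., Kunstner, F., Scieur, D., and Lacoste-Julien, S. (2021). Convergence rates for the MAP of an exponential family and stochastic mirror descent -- an open problem. arXiv:2111.06826.
\bibitem[Liu(2026)]{liu} Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.
\bibitem[Nesterov and Nemirovskii(1994)]{nesterov} Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Ostrovskii and Bach(2021)]{ostrovskii} Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.}, 15.
\bibitem[Pisier(1989)]{pisier} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
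\bibitem[Portnoy(1988)]{portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16.
\bibitem[Rio(2009)]{rio} Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45.
\bibitem[Rudelson(1999)]{rudelson} Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164.
\bibitem[Russo and Zou(2020)]{russo} Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory}, 66.
\bibitem[Spokoiny(2012)]{spokoiny} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.}, 40.
\bibitem[Talagrand(1987)]{talagrand87} Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.}, 159.
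\bibitem[Talagrand(1996)]{talagrand96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.
\bibitem[van Handel(2025)]{vanhandel} van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zadik(2026)]{zadik} Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
\bibitem[Zhai(2018)]{zhai} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170.
\end{thebibliography}

\appendix
\part*{Appendix}

We use the following known results. Here $W_2$ is the quadratic Wasserstein distance.
\begin{enumerate}
\item[(F1)] \emph{Donsker-Varadhan.}
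If $V'$ is a copy of $V$ independent of $U$, then $\E\phi(U,V)\le\MI(U;V)+\E\log\E[e^{\phi(U,V')}\mid U]$.
In particular, $\|\E[V\mid U]\|_2^2\le2L^2\MI(U;V)$ when $V$ is $L$-sub-Gaussian \citep[cf.][]{russo}.
\item[(F2)] \emph{Transport inequality} \citep{talagrand96}.
For any random vector $Y$, $W_2^2(Y,G)\le2\KL(Y\|G)$.
\item[(F3)] \emph{Gaussian channel} \citep{duncan}.
Let $\xi$ be bounded, $B$ an independent Brownian motion, and $Y_t=t\xi+B_t$. Put $\xi_t=\E[\xi\mid Y_{[0,t]}]$.
Then $\MI(\xi;Y_{[0,t]})=\frac12\int_0^t\|\xi-\xi_s\|_2^2\,ds$, and the innovation process $Y_t-\int_0^t\xi_s\,ds$ is a standard Brownian motion.
\item[(F4)] \emph{Sub-Gaussian comparison} \citep[Theorem~1.1]{vanhandel}.
There is a universal $C_1\ge1$ such that $\E\phi(V)\le\E\phi(C_1LG)$ for every convex $\phi$ and every $L$-sub-Gaussian $V$.
\end{enumerate}

\section{SUMS OF SUB-GAUSSIAN VECTORS}\label{app:sums}

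This section proves Theorem~\ref{thm:sums}.
For a random vector $u$ in $\R^d$, let $\gamma(u)=\sup\E\lin{u,G}$, where the supremum is over all couplings of $u$ and $G$.
This is Fernique's functional \citep[see][]{vanhandel}.
It is a seminorm that depends only on the law of $u$, and $\gamma(u)\le\sqrt d\|u\|_2$.
It does not increase under conditional expectations or linear contractions.

\subsection{Linearization}

\begin{lemma}\label{lem:linear}
For $\tau\in(0,1/2]$, there is a signed measure $\lambda$ on $[0,1/2]$ with total variation $\|\lambda\|\le C\log^2(1/\tau)$ such that $\int\rho\,d\lambda=1$ and $|\int\rho^j\,d\lambda|\le\tau$ for $j=0,2,3,\dots$
\end{lemma}

\begin{proof}
Markov's inequality for polynomials gives $|P'(0)|\le4k^2\sup_{[0,1/2]}|P|$ when $\deg P\le k$.
By Hahn-Banach, there is $\lambda$ with $\|\lambda\|\le4k^2$ and $\int P\,d\lambda=P'(0)$ for all such $P$.
For $j>k$ we have $|\int\rho^jd\lambda|\le4k^22^{-k}$. Take $k=\lceil C\log(1/\tau)\rceil$.
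\end{proof}

\subsection{A Coupling with Little Information}

\begin{lemma}\label{lem:coupling}
Let $R$ take finitely many values, and let $V\ne0$ be a $1$-sub-Gaussian function of $R$ with values in $\R^m$.
For $\tau\in(0,1/2]$, put $k=\lceil\log_2(m^2/\tau^4)\rceil$ and $\alpha=1/(6k)$.
There is a coupling of $R$ with $G\sim\N(0,\Id_m)$ such that
\[
\|\E[G\mid R]-\alpha V\|_2\le2\tau,\qquad\MI(R;G)\le2\alpha^2\|V\|_2^2 .
\]
\end{lemma}

\begin{proof}
For a function $\xi$ of $R$ with values in $\R^m$, let $\Phi(\xi)=\sup\{\E\lin{\xi,G}-\MI(R;G)\}\ge0$, the supremum being over couplings.
We first prove that
\begin{equation}\label{eq:dualcoupling}
\alpha\E\lin{\xi,V}\le\Phi(\xi)+\alpha^2\|V\|_2^2+\tau\|\xi\|_2 .
\end{equation}
Assume $\xi\neq0$. In the setting of (F3), write $e(t)=\|\xi-\xi_t\|_2^2$ and $J(t)=\MI(R;Y_{[0,t]})=\frac12\int_0^te$.
The function $e$ is nonincreasing, and $Y_t/t$ estimates $\xi$ with mean squared error $m/t$. Hence
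\[
e(t)\le\min\{\|\xi\|_2^2,\ m/t,\ 2J(t)/t\}.
\]
The vector $G=t^{-1/2}(Y_t-\int_0^t\xi_sds)$ is standard Gaussian.
It satisfies $\E\lin{\xi,G}=2J(t)/\sqrt t$ and $\MI(R;G)\le J(t)$.
Therefore $J(t)/\sqrt t\le\Phi(\xi)$ for $t\le1$.
For such $t$, Cauchy-Schwarz and (F1) give
\[
\E\lin{\xi_t-\xi_{t/2},V}\le\sqrt{e(t/2)}\sqrt{2J(t)}\le\sqrt8\,J(t)/\sqrt t\le3\Phi(\xi).
\]
Set $t_1=\min\{1,m^2/(\tau\|\xi\|_2)^2\}$ and $t_0=2^{-k}t_1\le\tau^2/\|\xi\|_2^2$.
The $k$ dyadic increments between $t_0$ and $t_1$ contribute at most $3k\Phi(\xi)$.
The first term satisfies $\E\lin{\xi_{t_0},V}\le\|\xi\|_2\sqrt{2J(t_0)}\le\tau\|\xi\|_2$.
The last term satisfies $\E\lin{\xi-\xi_{t_1},V}\le\sqrt{e(t_1)}\|V\|_2$.
If $t_1<1$, this is at most $m/\sqrt{t_1}=\tau\|\xi\|_2$.
If $t_1=1$, it is at most $\sqrt{2\Phi(\xi)}\|V\|_2\le\Phi(\xi)/(2\alpha)+\alpha\|V\|_2^2$.
Adding these bounds and multiplying by $\alpha$ gives~\eqref{eq:dualcoupling}.

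Now let $\mathcal C$ be the set of pairs $(y,s)$, with $y$ a function of $R$ and $s\in\R$, such that some coupling has $\|\E[G\mid R]-y\|_2\le\tau$ and $\MI(R;G)\le s$.
This finite-dimensional set is convex, because mutual information is convex over couplings with fixed marginals.
Suppose that $(\alpha V,\alpha^2\|V\|_2^2)$ is not in its closure.
Strict separation yields $\xi$ and $a\ge0$ with
\[
\alpha\E\lin{\xi,V}-a\alpha^2\|V\|_2^2>\sup\{\E\lin{\xi,G}-a\MI(R;G)\}+\tau\|\xi\|_2 .
\]
The inequality survives a small increase of $a$, so we may assume $a>0$.
Then $\xi/a$ violates~\eqref{eq:dualcoupling}.
The point therefore lies in the closure of $\mathcal C$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sums}}

We first treat the following special case: $L=1$, the law of $R=R_1$ is symmetric with finite support, and $N\Cov(R)\preceq\Id$.
Let $\ell=\log(dN/\varepsilon)$. We claim that every $\R^d$-valued function $u$ of $(R_1,\dots,R_N)$ satisfies
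\begin{equation}\label{eq:dualsum}
\E\Bigl\langle u,\sum_jR_j\Bigr\rangle\le C\ell^6\gamma(u)+\varepsilon\|u\|_2 .
\end{equation}
The $1$-sub-Gaussian functions of $(R_1,\dots,R_N)$ form a compact convex set $\mathcal S$.
It contains $\E[G\mid R_1,\dots,R_N]$ for every coupling, so its support function dominates $\gamma$.
By separation, \eqref{eq:dualsum} places $\sum_jR_j$ within distance $\varepsilon$ of $C\ell^6\mathcal S$, as required.

To prove~\eqref{eq:dualsum}, we may assume that $u$ is odd and invariant under permutations of its arguments.
Indeed, the corresponding averaging preserves the left side and does not increase the right side.
Let $\tau=(\varepsilon/dN)^{C_0}$ for a large universal $C_0$, and take $\lambda$ from Lemma~\ref{lem:linear}.

\paragraph{Step 1: reduction to a sum.}
Put $\xi(r)=\E[u\mid R_1=r]$. This function is odd, and $\|\xi\|_2\le\|u\|_2$.
In the orthogonal Hoeffding decomposition $u=\sum_ju^{(j)}$ by degree, $u^{(1)}=\sum_j\xi(R_j)$.
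Resample each $R_j$ independently with probability $1-\rho$.
Given the original variables, the conditional expectation of the resampled $u$ is $\sum_j\rho^ju^{(j)}$.
So $\gamma(\sum_j\rho^ju^{(j)})\le\gamma(u)$, and integration against $\lambda$ gives
\begin{equation}\label{eq:upper}
\gamma(u^{(1)})\le\|\lambda\|\gamma(u)+\tau\sqrt d\,\|u\|_2 .
\end{equation}

\paragraph{Step 2: a flat block.}
The left side of~\eqref{eq:dualsum} equals $N\Tr\mathbf M$, where $\mathbf M=\E[\xi(R)R^\top]$. We may assume $\mathbf M\ne0$.
Let $\mathbf M=\sum_is_ia_ib_i^\top$ be a singular value decomposition with $s_1\ge s_2\ge\cdots$.
Choose $m$ maximizing $ms_m$, so that
\begin{equation}\label{eq:trace}
\Tr\mathbf M\le(1+\log d)\,ms_m .
\end{equation}
Define $\zeta(r)=\bigl(\frac{s_m}{s_i}\lin{a_i,\xi(r)}\bigr)_{i\le m}$ and $V=(\lin{b_i,R})_{i\le m}$.
Then $\zeta$ is odd and is the image of $\xi$ by a linear contraction.
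The vector $V$ is $1$-sub-Gaussian, $\|V\|_2^2\le m/N$, and $\E[\zeta(R)V^\top]=s_m\Id_m$.

Couple $R$ and $G$ by Lemma~\ref{lem:coupling}. Since $\alpha\le1/6$, we have $\MI(R;G)\le m/(2N)$.
Let $f(g)=\E[\zeta(R)\mid G=g]$, with Hermite decomposition $f=\sum_jf^{(j)}$.
Then $f^{(1)}(g)=\E[\zeta(R)G^\top]g$, and the matrix $\E[\zeta(R)G^\top]$ is within $2\tau\|u\|_2$ of $\alpha s_m\Id_m$ in Frobenius norm.

\paragraph{Step 3: an almost linear channel.}
Given an input $g\in\R^m$, generate an output as follows.
Draw $\rho$ from $|\lambda|/\|\lambda\|$, and put $g_\rho=\rho g+\sqrt{1-\rho^2}G'$ with a fresh Gaussian $G'$.
Draw $R'$ from the conditional law of $R$ given $G=g_\rho$.
Return $R''=\frac{d\lambda}{d|\lambda|}(\rho)R'$, where the factor is a sign.

Suppose the input is standard Gaussian.
Conditionally on $\rho$, the pair $(R',g_\rho)$ has the law of $(R,G)$.
By symmetry, $R''$ has the law of $R$.
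By data processing, the mutual information between input and output is at most $m/(2N)$.
Since $\zeta$ is odd and $\E f(g_\rho)=\sum_j\rho^jf^{(j)}(g)$,
\begin{equation}\label{eq:channel}
\E[\zeta(R'')\mid g]=\frac{\alpha s_mg+\chi(g)}{\|\lambda\|},\qquad\|\chi(G)\|_2\le3\tau\|u\|_2 .
\end{equation}

\paragraph{Step 4: reusing one Gaussian.}
We construct a coupling of a new $G\sim\N(0,\Id_m)$ with $(R_1,\dots,R_N)$.
Suppose that $R_{<j}$ has been constructed.
Let $G_j$ be the image of $G$ under the optimal transport from the law of $G$ given $R_{<j}$ to $\N(0,\Id_m)$.
Let $R_j$ be the output of the channel on input $G_j$, using fresh randomness.

The vector $G_j$ is standard Gaussian and independent of $R_{<j}$.
Hence the $R_j$ are i.i.d.\ with the law of $R$, and
\[
\MI(G;R_j\mid R_{<j})\le\MI(G_j;R_j\mid R_{<j})\le m/(2N).
\]
The chain rule and (F2) give $\E|G-G_j|^2\le2\MI(G;R_{<j})\le m$, that is, $\E\lin{G_j,G}\ge m/2$.
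By~\eqref{eq:channel},
\[
\gamma(u^{(1)})\ \ge\ \sum_j\E\lin{\zeta(R_j),G}\ \ge\ \frac N{\|\lambda\|}\Bigl(\frac{\alpha ms_m}2-3\tau\sqrt d\,\|u\|_2\Bigr).
\]
Together with~\eqref{eq:upper} and~\eqref{eq:trace}, this yields
\[
N\Tr\mathbf M\le\frac{2(1+\log d)}\alpha\Bigl(\|\lambda\|^2\gamma(u)+(\|\lambda\|+3N)\tau\sqrt d\,\|u\|_2\Bigr).
\]
The coefficient of $\|u\|_2$ is at most $CN\sqrt d\,\tau\log^4(1/\tau)$, which is below $\varepsilon$ when $C_0$ is large.
The coefficient of $\gamma(u)$ is at most $C\log^6(1/\tau)=C(C_0\ell)^6$. This proves~\eqref{eq:dualsum}.

\paragraph{The general case.}
Scale so that $L=1$. We may then assume $0<\sigma\le1$.
With independent copies $R_j'$, the vectors $\tilde R_j=(R_j-R_j')/\sqrt2$ are symmetric and satisfy the same hypotheses.
Conditioning each of them on a fine finite partition, invariant under $x\mapsto-x$, makes the support finite.
This preserves the hypotheses and changes the sum by at most $\varepsilon/4$ in $L^2$.
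Split the indices into at most $1+2\sigma^2N$ groups of size at most $\sigma^{-2}$.
Apply the special case to each group with accuracy $\varepsilon/(4N)$.
The resulting sub-Gaussian vectors are independent, so their sum has constant $C\ell^6\sqrt{1+2\sigma^2N}$.
We conclude with the identity $\sum_jR_j=\sqrt2\,\E[\sum_j\tilde R_j\mid R_1,\dots,R_N]$. \qed

\section{GAUSSIAN APPROXIMATION}\label{app:clt}

We first prove a central limit theorem whose sample size is independent of the dimension, though crude in the sub-Gaussian constant.
Theorem~\ref{thm:sums} then upgrades it to Theorem~\ref{thm:clt}.
In the next two lemmas, the $Y_j$ are i.i.d., isotropic and $L$-sub-Gaussian, so that $L\ge1$.
We fix $\eta\in(0,1]$ and an integer $k\ge L^2/\eta^3$, and put $S=k^{-1}\sum_{j\le k^2}Y_j$.

\subsection{Approximation on Average over Directions}

\begin{lemma}\label{lem:w2}
In dimension $m$, we have $W_2^2(S,G)\le C\sqrt\eta\,m$.
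\end{lemma}

\begin{proof}
We first show that for every $\phi$ with $1$-Lipschitz gradient,
\begin{equation}\label{eq:smooth}
|\E\phi(S)-\E\phi(G)|\le C\eta m .
\end{equation}
By mollification, assume that $\phi$ is $C^2$.
The function $\psi(x)=\E\phi(x+\sqrt\eta G)$ satisfies $|\psi-\phi|\le\eta m/2$.
Let $U=k^{-1/2}\sum_{j\le k}Y_j$. We claim that for all $z$,
\begin{equation}\label{eq:block}
\Bigl|\E\psi(z+U/\sqrt k)-\psi(z)-\frac1{2k}\Tr\nabla^2\psi(z)\Bigr|\le\frac{C\eta m}k .
\end{equation}
This applies to Gaussian $Y_j$ as well.
Since $S$ is a sum of $k$ independent copies of $U/\sqrt k$, replacing them one at a time by Gaussians gives~\eqref{eq:smooth}.

By Taylor's formula,
\[
\E\psi(z+U/\sqrt k)-\psi(z)=\frac1k\int_0^1(1-r)\,\E[U^\top\mathbf H_rU]\,dr,\qquad\mathbf H_r=\nabla^2\phi\bigl(z+rU/\sqrt k+\sqrt\eta G\bigr).
\]
Fix $r$. Write $G=k^{-1/2}\sum_{j\le k}G_j$ with independent standard Gaussians, and put $O_j=rY_j/\sqrt k+\sqrt\eta G_j$.
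Then $\mathbf H_r$ is a function of $O=(O_j)_{j\le k}$, with operator norm at most $1$.
The information $\iota=\MI(Y_1;O_1)$ is at most $m/(2k\eta)$, so $L^2\iota\le\eta m$.

Let $a_j$ and $\Gamma_j$ be the mean and covariance of $Y_j$ given $O_j$, and let $a=k^{-1/2}\sum_ja_j$. Then
\[
\E[UU^\top\mid O]-\Id=\frac1k\sum_j(\Gamma_j-\E\Gamma_j)+aa^\top-\E[a_1a_1^\top].
\]
By (F1), $\E|a|^2=\E|a_1|^2\le2L^2\iota$.
Let $P_j$ project onto the eigenspaces of $\Gamma_j$ with eigenvalue above $4L^2$.
For a fixed projection $P$, Gaussian integration gives $\E e^{|PY_1|^2/(4L^2)}\le\E e^{|PG|^2/4}=2^{\operatorname{rank}(P)/2}$.
So (F1) implies
\[
\E\Tr(P_1\Gamma_1)\le\E|P_1Y_1|^2\le4L^2\iota+2L^2\,\E\operatorname{rank}(P_1)\le4L^2\iota+\tfrac12\E\Tr(P_1\Gamma_1),
\]
and $\E\Tr(P_1\Gamma_1)\le8L^2\iota$.
The remaining parts $(\Id-P_j)\Gamma_j$ are i.i.d., with expected squared Frobenius norm at most $4L^2m$.
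Their centered average therefore has expected trace norm at most $2Lm/\sqrt k$.
Altogether,
\[
\bigl|\E[U^\top\mathbf H_rU]-\E\Tr\mathbf H_r\bigr|\le2Lm/\sqrt k+20L^2\iota\le C\eta m .
\]
Finally, $\Tr\nabla^2\psi(x)=\eta^{-1/2}\E\lin{\nabla\phi(x+\sqrt\eta G),G}$ is $\sqrt{m/\eta}$-Lipschitz in $x$.
Hence $|\E\Tr\mathbf H_r-\Tr\nabla^2\psi(z)|\le m/\sqrt{k\eta}\le\eta m$, and~\eqref{eq:block} follows.

We now pass from smooth test functions to $W_2$, in the spirit of \citet{rio}.
By Kantorovich duality, $\gamma(S)=\E\phi(S)+\E\phi^*(G)$ for some closed convex $\phi$.
Its Moreau envelope $\phi_t(x)=\inf_y\{\phi(y)+\frac t2|x-y|^2\}$ is at most $\phi$, has a $t$-Lipschitz gradient, and has conjugate $\phi^*+|\cdot|^2/(2t)$.
By~\eqref{eq:smooth} and Fenchel's inequality,
\[
\gamma(S)\ge\E[\phi_t(G)+\phi_t^*(G)]-Ct\eta m-\frac m{2t}\ge m-Ct\eta m-\frac m{2t}.
\]
Take $t=\eta^{-1/2}$ and use $W_2^2(S,G)=2m-2\gamma(S)$.
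\end{proof}

\subsection{Approximation in Every Direction}

\begin{lemma}\label{lem:operator}
In any dimension, there is a coupling with $\Cov(S-G)\preceq C\eta^{1/4}\Id$.
\end{lemma}

\begin{proof}
Put $s=\eta^{1/4}$ and $S'=\sqrt{1-s}\,S+\sqrt sG'$, with $G'$ an independent Gaussian. Then $\Cov(S-S')\preceq2s\Id$.
Lemma~\ref{lem:w2} applies to the image of the $Y_j$ under any orthogonal projection $P$ of rank $m$.
By joint convexity of the KL divergence,
\[
\KL(PS'\|PG)\le W_2^2(PS,PG)/(2s)\le Csm .
\]
Let $\mathbf W\succeq0$, and work in an eigenbasis of $\mathbf W$ ordered by decreasing eigenvalues.
Couple $S'$ and $G$ one coordinate at a time, transporting the law of $S'_i$ given $S'_{<i}$ optimally to $\N(0,1)$.
By (F2) and the chain rule, $\sum_{i\le m}\E(S'_i-G_i)^2\le Csm$ for every $m$.
Summation by parts gives $\Tr(\mathbf W\Cov(S'-G))\le Cs\Tr\mathbf W$, and the same bound follows for $S-G$.

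The matrices $\Cov(S-G)$, over all couplings, form a bounded convex set.
By the minimax theorem, the infimum of their largest eigenvalue equals $\sup_{\mathbf W}\inf\Tr(\mathbf W\Cov(S-G))$, where $\mathbf W\succeq0$ has unit trace.
This is at most $Cs$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Let $\ell=\log(dn/\delta)$ and $L^2=2v_\delta\in[1,n]$. Distances below are in $L^2$.
Each $Z_i$ is within $\delta$ of an $L$-sub-Gaussian function of $Z_i$, whose covariance is at most $2\Id$.
The differences are centered and independent.
Theorem~\ref{thm:sums} with $\varepsilon=\delta/L$ thus shows that, for $1\le r\le n$,
\begin{equation}\label{eq:partial}
\sum_{i\le r}Z_i\ \text{ is within $2\delta\sqrt r$ of a $C\ell^6(L+\sqrt r)$-sub-Gaussian vector.}
\end{equation}

\paragraph{Small blocks.}
For $r=\lceil L^2\rceil$, the vector $S_r$ is within $2\delta$ of a $C\ell^6$-sub-Gaussian vector $Y'$.
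The eigenvalues $\sigma_i^2$ of $\Cov(Y')$ satisfy $\sum_i(\sigma_i-1)^2\le4\delta^2\le1/4$.
So $Y=\Cov(Y')^{-1/2}Y'$ is isotropic, is within $4\delta$ of $S_r$, and is $L_1$-sub-Gaussian with $L_1=C\ell^6$.

\paragraph{Large blocks.}
Let $\eta=(c_0\beta/\ell^6)^8$ for a small universal $c_0$. Put $k=\lceil L_1^2/\eta^3\rceil$ and $b=rk^2$.
Lemma~\ref{lem:operator}, applied to $k^2$ copies of $Y$, gives $S_b=G_1+R_1+\Delta_1$.
Here $G_1$ is standard Gaussian, $R_1$ is $(L_1+1)$-sub-Gaussian with $\Cov(R_1)\preceq C\eta^{1/4}\Id$, and $\Delta_1$ is centered with $\|\Delta_1\|_2\le4\delta$.

\paragraph{The whole sample.}
The hypothesis on $n$ ensures that $N=\lfloor n/b\rfloor\ge(\ell^{12}/c_0\beta)^2$.
Decompose $N$ large blocks independently, and put $G=N^{-1/2}\sum_jG_j$. Then
\[
S_n-G=\Bigl(\sqrt{\tfrac{Nb}n}-1\Bigr)G+\sqrt{\tfrac bn}\sum_{j\le N}R_j+\frac1{\sqrt n}\sum_{i>Nb}Z_i+\sqrt{\tfrac bn}\sum_{j\le N}\Delta_j .
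\]
The first term is $(1/N)$-sub-Gaussian.
By Theorem~\ref{thm:sums} with $\varepsilon=\delta/(L_1+1)$, the second is within $\delta$ of a sub-Gaussian vector with constant $C\ell^6(\eta^{1/8}+\ell^6/\sqrt N)$.
By~\eqref{eq:partial}, the third is within $2\delta$ of one with constant $C\ell^6/\sqrt N$.
The fourth has norm at most $4\delta$.
The sub-Gaussian constants add up to at most $Cc_0\beta\le\beta$, which proves~\eqref{eq:clt}.

\paragraph{Converse.}
The vector $\Delta$ is centered, so the vectors $\E[\Delta\mid Z_i]$ are its projections on orthogonal subspaces of $L^2$.
One of them has norm at most $\delta/\sqrt n$.
For this index, $Z_i=\sqrt n\,\E[S_n\mid Z_i]$ is within $\delta$ of $\sqrt n\,\E[G+V\mid Z_i]$, which is $2\sqrt n$-sub-Gaussian. \qed

\section{PROOF OF THE RISK BOUNDS}\label{app:main}

For a compact set $\U\ni0$, write $h_\U(z)=\sup_{u\in\U}\lin{u,z}$, $w(\U)=\E h_\U(G)$ and $r(\U)=\sup_{u\in\U}|u|$.
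Note that $r(\U)\le\sqrt{2\pi}\,w(\U)$.
The sets $\U_s=\{\Lambda\le s\}$ are convex, and compact because $\mu^*\in\mathcal M$.
For them we abbreviate these quantities to $h_s,w_s,r_s$.

\subsection{Localization}

\begin{lemma}\label{lem:local}
If $h_s(z)<s$, then there is $\hat u$ with $\nabla\Lambda(\hat u)=z$, and $\Lambda(\hat u)+\Lambda^*(z)=\lin{\hat u,z}<s$.
\end{lemma}

\begin{proof}
If $s<\Lambda(u)<\infty$, convexity gives $su/\Lambda(u)\in\U_s$, so that $\lin{u,z}<\Lambda(u)$.
Thus $\lin{\cdot,z}-\Lambda$ is negative outside $\U_s$, and it vanishes at $0$.
It attains its maximum at some $\hat u\in\U_s$.
The domain of $\Lambda$ is open, so $\nabla\Lambda(\hat u)=z$. Finally, $\lin{\hat u,z}\le h_s(z)$.
\end{proof}

By~\eqref{eq:lambda}, $\lin{\hat u,z}$ is the symmetrized loss of the estimator with standardized mean $z$.

\subsection{Size of the Sublevel Sets}

Let $\ell=\log(dn/\delta)$ and $\beta=1/(2000C_1)$.
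Let $n_1=\lceil v_\delta(C\ell/\beta)^C\rceil$, with the constant of Theorem~\ref{thm:clt}.
If the constant in Theorem~\ref{thm:main} is large enough, its hypotheses give
\begin{equation}\label{eq:room}
\delta\le10^{-5},\qquad n\ge10^6\,n_1\ell .
\end{equation}
For each $N\in[n_1,n]$, Theorem~\ref{thm:clt} couples $S_N$ with $G$.
By (F4), every compact $\U\ni0$ then satisfies
\begin{equation}\label{eq:transfer}
\E\,h_\U(G-S_N)\le C_1\beta\,w(\U)+7\delta\,r(\U)\le10^{-3}w(\U).
\end{equation}

\begin{lemma}\label{lem:size}
We have $r_s\le6(\sqrt s+\sqrt{n_1}\,s)$ for $s\ge1/n$, and $w_s\le1.5\sqrt{ds}+11\sqrt{n_1}\,s$ for $s\ge d/n$.
\end{lemma}

\begin{proof}
For the radius, let $u\in\U_s$ and $N=\max\{\lceil1/s\rceil,n_1\}\le n$.
By~\eqref{eq:transfer} with $\U=\{0,u\}$, we have $\E\lin{u,S_N}_+\ge0.999|u|/\sqrt{2\pi}\ge|u|/3$.
By Jensen's inequality,
\[
\sqrt N\,\E\lin{u,S_N}_+\le\log\bigl(1+e^{N\Lambda(u)}\bigr)\le Ns+1 .
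\]
Since $1/s\le N\le1/s+n_1$, the first bound follows.

For the width, put $N_0=d/(198s)$ and $N=\max\{\lceil N_0\rceil,n_1\}\le n$, and couple $S_N$ with $G$.
Let $U=G/10+\sqrt{0.99}\,G'$, with $G'$ an independent Gaussian.
Let $u$ be a measurable maximizer of $\lin{\cdot,U}$ over $\U_s$.
Since $\E[G\mid U]=U/10$, we have $\E\lin{u,G}=w_s/10$.
So~\eqref{eq:transfer} gives $\E\lin{u,S_N}\ge0.099\,w_s$.
On the other hand, $u$ carries little information about the sample:
\[
\MI(u;S_N)\le\MI(U;G)=\tfrac d2\log\tfrac{100}{99}\le\tfrac d{198}=N_0s .
\]
By (F1), $\sqrt N\,\E\lin{u,S_N}\le N\E\Lambda(u)+N_0s\le(N+N_0)s$.
Since $N_0\le N\le N_0+n_1$, we get $0.099\,w_s\le(2\sqrt{N_0}+\sqrt{n_1})s$, which implies the second bound.
\end{proof}

From now on, fix the decomposition~\eqref{eq:clt} for the full sample. Put $\bar Z=S_n/\sqrt n$ and $\mathcal E=\{|\Delta|\le1\}$.
Then $\Prob(\mathcal E^c)\le49\delta^2$.

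Let $s\ge d/n$ and $1\le t\le2\ell$.
Gaussian concentration gives $\E e^{xh_s(G)}\le e^{xw_s+x^2r_s^2/2}$ for $x\ge0$.
By (F4), the same bound holds with $V/(C_1\beta)$ in place of $G$.
Hence, on $\mathcal E$ and outside an event of probability $2e^{-t}$,
\[
h_s(S_n)\le1.001\bigl(w_s+r_s\sqrt{2t}\bigr)+r_s\le1.51\sqrt{ds}+18\sqrt{ts}+30\sqrt{n_1t}\,s .
\]
By~\eqref{eq:room}, this implies
\begin{equation}\label{eq:deviation}
\frac{h_s(\bar Z)}s\le1.51\sqrt{\frac d{ns}}+18\sqrt{\frac t{ns}}+0.05 .
\end{equation}

\subsection{Proof for the MLE}

Take $t=\log(4/\delta)$ and $s=(3d+360^2t)/n$.
The right side of~\eqref{eq:deviation} is less than $0.88+0.05+0.05<1$.
So Lemma~\ref{lem:local} applies to $z=\bar Z$, except with probability $\delta/2+49\delta^2\le\delta$. \qed

\subsection{Proof for the MAP}

Let $a=n_0/(n+n_0)\le1/4$ and $z_0=\F^{1/2}(\mu_0-\mu^*)$, so that $b_n=\Lambda^*(4az_0)$.
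The MAP has standardized mean $\hat z=(1-a)\bar Z+az_0$.
Let $J=\lin{\hat u,\hat z}$ be its symmetrized loss, where $\nabla\Lambda(\hat u)=\hat z$.

\paragraph{Typical samples.}
For $1\le t\le2\ell$, take $s=s(t)=b_n+10^4(d+t)/n$.
Fenchel's inequality gives $h_s(az_0)\le(s+b_n)/4\le s/2$.
The right side of~\eqref{eq:deviation} is less than $1/2$.
By Lemma~\ref{lem:local}, $\Prob(\mathcal E\cap\{J\ge s(t)\})\le2e^{-t}$.
Integrating this tail shows that the event $\mathcal E\cap\{J<s(2\ell)\}$ contributes at most $b_n+Cd/n$ to $\E J$.
Its complement has probability at most $51\delta^2$. Therefore
\begin{equation}\label{eq:split}
\E J\le b_n+Cd/n+8\delta\|J\|_2 .
\end{equation}

\paragraph{A crude second moment.}
Put $\eta=a/(2D_0+2)$ and $z_1=(1+1/D_0)z_0$, so that $\Lambda^*(z_1)\le D_0$.
Since $\Lambda(\hat u)\le J$,
\[
\eta J\le(1+\eta)J-\Lambda(\hat u)\le\Lambda^*\bigl((1+\eta)\hat z\bigr).
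\]
We can write $(1+\eta)\hat z=\lambda_1\bar Z+\lambda_2z_1$ with $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=(1+\eta)(1-2\eta)$.
Thus $\lambda_3=1-\lambda_1-\lambda_2\ge\eta$.

Partition $\R^d$ into cubes of side $\tau=\eta/(13\sqrt{dn})$.
Let $\kappa=\lfloor\bar Z/\tau\rfloor\in\mathbb Z^d$ index the cube containing $\bar Z$. Let $P$ be the probability mass function of $\kappa$, and let $y=\E[\bar Z\mid\kappa]$.
Jensen's inequality gives $P(\kappa)e^{\lin{u,y}}\le\E e^{\lin{u,\bar Z}}\le e^{\Lambda(u)}$ for all $u$.
Hence $\Lambda^*(y)\le-\log P(\kappa)$.

The vector $z_2=\lambda_1(\bar Z-y)/\lambda_3$ has norm at most $1/(13\sqrt n)$, and $r_1\le12\sqrt n$ by Lemma~\ref{lem:size}.
So $\Lambda^*(z_2)<1$ by Lemma~\ref{lem:local}.
Convexity, applied to $(1+\eta)\hat z=\lambda_1y+\lambda_2z_1+\lambda_3z_2$, now yields
\[
\eta J\le-\log P(\kappa)+D_0+1 .
\]
The weights $Q(j)=\prod_{i\le d}(4+4j_i^2)^{-1}$ sum to at most $1$ over $\mathbb Z^d$.
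By Markov's inequality, $\log(Q(\kappa)/P(\kappa))$ exceeds $x$ with probability at most $e^{-x}$.
Also $\|\log Q(\kappa)\|_2\le Cd\log(2/\tau)$, because $|\kappa_i|\le1+|\bar Z_i|/\tau$ and $\|\bar Z_i\|_2\le1$.
Using $D_0\le1/\eta\le6nD_0/n_0$, we obtain
\[
\|J\|_2\le\frac C\eta\bigl(d\log(2/\tau)+D_0\bigr)\le\frac{Cd\sqrt{dn}}{\eta^2}\le\frac{Cd^{3/2}n^{5/2}D_0^2}{n_0^2}.
\]
The assumption on $\delta$ makes the last term of~\eqref{eq:split} at most $Cd/n$. \qed

\section{PROOFS FOR THE EXAMPLES}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:moments}}

Minkowski's inequality gives $\|Z\|_p\le\sqrt d\,Kp^q$.
Put $p_0=C_q\log(Kd/\delta)$ and $\varrho=e\sqrt d\,Kp_0^q$. For $C_q$ large enough,
\[
\E\bigl[|Z|^2\mathbf 1_{|Z|>\varrho}\bigr]\le\varrho^2e^{-p_0}\le\delta^2 .
\]
So the centered version $V$ of $Z\mathbf 1_{|Z|\le\varrho}$ is within $\delta$ of $Z$. For $|u|=1$ and $p\ge2$,
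\[
\|\lin{u,V}\|_p\le2\min\{Kp^q,\varrho\}\le2\sqrt p\,K^{\frac1{2q}}\varrho^{1-\frac1{2q}} .
\]
By the moment characterization of sub-Gaussian variables, $v_\delta\le CK^{1/q}\varrho^{2-1/q}$. \qed

\subsection{Proof of Corollary~\ref{cor:sqrt}}

Suppose the family is $M$-self-concordant, and let $g(t)=\Lambda(tu)$ with $|u|=1$.
Then $g''(0)=1$ and $(g'')^{-1/2}$ is $M$-Lipschitz.
So $g(t)\le2t^2$ on the part of $[-1/(2M),1/(2M)]$ where $g$ is finite.
That part is the whole interval, because $g$ is lower semicontinuous with an open domain.
Hence $\E e^{|\lin{u,Z}|/(2M)}\le2\sqrt e$, which gives~\eqref{eq:moments} with $q=1$ and $K\le CM$.

The sample size follows from Proposition~\ref{prop:moments}, since the stated condition forces $K\le n$.

For the bias, put $K_3=27K^3$, an upper bound on the third absolute moments of $Z$ in unit directions.
The inequality $e^x\ge1+x+x^2/2+x^3/6$ gives $\Lambda(u)\ge\log(1+|u|^2/3)\ge|u|^2/4$ for $|u|\le1/K_3$.
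By convexity, $\Lambda(u)\ge|u|/(4K_3)$ for larger $u$.
Therefore $\Lambda^*(z)\le|z|^2$ whenever $|z|\le1/(4K_3)$.
This applies to $z=4az_0$ under the last hypothesis, so $b_n\le16a^2\|\mu_0-\mu^*\|_\F^2$.
As $n\ge3n_0$, this proves~\eqref{eq:quadratic}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Gaussian covariance.}
The log-partition function is $-\frac12\log\det$ of the precision matrix, which is $\sqrt2$-self-concordant.
The sample covariance is singular for $n<k$, and $\sqrt d\le k$.
For the MAP, assume $\mu^*=\Id$ by invariance.
At least $k/2$ eigenvalues of $\hat\mu_n^{\rm MAP}$ equal $1/(n+1)$.
Its loss is therefore at least $\frac k4(n-\log(n+1))\ge cd$.

\paragraph{General moment growth.}
We use the neighborliness of random polytopes \citep[cf.][]{donoho}.
Put $h=d^{1/(2q)}$ and $N=\lceil d^h\rceil$, so that $\log N=o(d)$ and $N/d\to\infty$.
Draw independent standard Gaussians $g_1,\dots,g_N\in\R^d$.
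Consider the family on $\{1,\dots,N\}$ with uniform base measure, $T(j)=g_j$ and $\theta^*=0$.

By standard Gaussian estimates \citep{vershynin}, the following hold with probability tending to one.
The mean of $T$ has norm at most $1$, its covariance is at least $\Id/2$, and $\max_j|g_j|\le2\sqrt d$.
Moreover, by Chevet's inequality and Gaussian concentration,
\[
\sup_{|u|=1}\Bigl(\frac1N\sum_j|\lin{u,g_j}|^p\Bigr)^{1/p}\le C\bigl(\sqrt p+\sqrt d\,N^{-1/p}\bigr)\le C\sqrt p
\]
for all integers $2\le p\le h$.
This gives~\eqref{eq:moments} for $p\le h/2$.
For $p\ge h/2$, use $|Z|\le C\sqrt d\le C(2p)^q$.

Now draw a sample of $n\le d/(20\log N)$ indices.
With probability tending to one, the matrix formed by the distinct sampled $g_j$ has smallest singular value at least $\sqrt d/2$.
There is then a vector $u$, depending only on these points, such that $|u|\le2\sqrt{n/d}$ and $\lin{u,g_j}=1$ at each of them.
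The other points are independent of $u$.
With probability tending to one, they all satisfy $\lin{u,g_j}\le2|u|\sqrt{\log N}<1$.
The sample mean then lies on the boundary of the convex support, and the MLE does not exist.
By Fubini's theorem, some realization of $g_1,\dots,g_N$ has both required properties. \qed

\end{document}
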